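\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SC}{\mathcal{M}}
\newcommand{\SCE}{\mathcal{M}_{\mathrm{ERM}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{f^{\star}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\Log}{\mathrm{Log}}

\title{The Sample Complexity of Empirical Risk Minimization\\ and of PAC Learning with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

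\begin{document}
\maketitle

\begin{abstract}
We determine, for every concept class and up to numerical constant factors, how many examples empirical risk minimization needs in the PAC model. The answer is given by a simple relaxation of the VC dimension. The same quantity determines the optimal sample complexity of PAC learning with label noise, for every class and every noise rate, by a formula that reduces to Hanneke's optimal bound when the rate is zero. The analysis uses the overlap method of Simon and Hanneke, as recently sharpened by Rawal and Zhivotovskiy.
\end{abstract}

\section{Introduction}

The oldest general guarantee in PAC learning \citep{valiant:84} concerns empirical risk minimization (ERM). In a class of VC dimension $d$, any classifier that fits $O((d\log(1/\eps)+\log(1/\delta))/\eps)$ correctly labeled random examples has error at most $\eps$, with probability $1-\delta$. \citet{hanneke:16a}, building on \citet{simon:15}, showed that a majority vote removes the factor $\log(1/\eps)$ for every class. However, the factor can return in two basic situations: when the learner is an arbitrary ERM, and when the labels are noisy. In both, it is known to be necessary for some classes and absent for others. Its size for a general class has remained undetermined.

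This work determines it in both situations. The VC dimension is the largest $t$ such that the class realizes $2^t$ classifications of some $t$ points. Let $\kappa(m)$ be the largest $t$ such that the class realizes $2^t$ classifications of at most $m$ points, all \emph{within Hamming distance $t$} of one of them. We prove that the sample complexity of ERM in the noise-free case is
\[
\Theta\left(\frac{1}{\eps}\left(\kappa(d/\eps)+\log\frac1\delta\right)\right).
\]
When labels are flipped with probability at most $\eta<1/2$, we prove that the sample complexity of the best learning algorithm is
\[
\Theta\left(\frac{1}{(1-2\eta)^2\eps}\left(d+\frac{\kappa(d/\eps)}{\log(1/\eta)}+\log\frac1\delta\right)\right),
\]
and that a majority vote of three ERMs attains it. The constants depend neither on the class nor on $\eta$. Thus, for every class, the worst ERM needs as many clean examples as the best algorithm needs noisy ones at a constant noise rate.

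The first formula comes from a statement about individual distributions. Up to an additive term of order $(d+\log(1/\delta))/\eps$, every ERM achieves the rate given by the local packing numbers around the target. Conversely, the worst ERM can be made to do no better by deleting a single region from the distribution.

\section{Notation}

Let $\X$ be a measurable space and $\Y=\{-1,+1\}$. A \emph{classifier} is a measurable map $\X\to\Y$. Throughout, $\C$ is a set of at least three classifiers with finite VC dimension $d$, so $d\ge1$. We write $\Delta(g,f)=\{x:g(x)\ne f(x)\}$ and, for a probability measure $P$ on $\X$, $\er_P(g;f)=P(\Delta(g,f))$. For each $f$, the family $\{\Delta(g,f):g\in\C\}$ has VC dimension $d$.

For $\eta\in[0,1/2)$, an \emph{$\eta$-noisy problem} consists of a target $\target\in\C$ and a distribution of examples $(X,Y)$ with $\P(Y\neq\target(X)\mid X)\le\eta$ almost surely. We denote the distribution of $X$ by $P$, and call $\er_P(h;\target)$ the \emph{error} of $h$. The case $\eta=0$ is the realizable case. The case of equality is the \emph{random classification noise} of \citet{angluin:88}. An \emph{empirical risk minimizer} is an element of $\C$ that misclassifies the fewest training examples.

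\begin{definition}
Let $\eps,\delta\in(0,1)$. The \emph{optimal sample complexity} $\SC(\eps,\delta,\eta)$ is the least $m$ for which some algorithm, given $m$ independent examples from any $\eta$-noisy problem, returns a classifier of error at most $\eps$ with probability at least $1-\delta$. The algorithm may be randomized, and its output need not lie in $\C$.

The \emph{sample complexity of ERM}, $\SCE(\eps,\delta,\eta)$, is the least $m$ such that, for $m$ independent examples from any $\eta$-noisy problem, with probability at least $1-\delta$ every empirical risk minimizer has error at most $\eps$.
\end{definition}

For $f\in\C$ and $r>0$, the \emph{local packing number} $N(P,f,r)$ is the largest size of a set $G\subseteq\C$ such that
\[
P(\Delta(g,f))\le r\quad\text{and}\quad P(\Delta(g,g'))>r/2\qquad\text{for all } g\in G,\ g'\in G\setminus\{g\}.
\]
We call a largest such $G$ a \emph{local packing}. By maximality, every $h\in\C$ within distance $r$ of $f$ is within distance $r/2$ of a member of $G$. For $r>1$ we have $N(P,f,r)\le N(P,f,1)$.

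We put $\Log(z)=\ln(\max\{z,e\})$, and read $1/\Log(1/\eta)$ as $0$ when $\eta=0$. A \emph{numerical constant} depends on nothing, and in particular not on $\C$ or $\eta$. We write $a\lesssim b$ if $a\le cb$ for a numerical constant $c$. Statements with $O$, $\Omega$ and $\Theta$ hide only numerical constants, and are asserted for all $\eps$ and $\delta$ below numerical thresholds. As is customary, we assume that the events and selections considered below are measurable. This is automatic for countable $\X$.

\section{Background}

The general lower bound is
\begin{equation}\label{eq:lower}
\SC(\eps,\delta,\eta)=\Omega\left(\frac{d+\Log(1/\delta)}{(1-2\eta)^2\eps}\right).
\end{equation}
It is due to \citet{blumer:89} and \citet{ehrenfeucht:89} for $\eta=0$, and to \citet{simon:96} and \citet{aslam:96} for random classification noise. At $\eta=0$ it is matched by the algorithm of \citet{hanneke:16a}. \citet{adenali:24} conjectured that a majority vote of three independent ERMs also matches it, and \citet{rawal:26} proved this. Recent optimal bounds for other noise models are given by \citet{mathiasen:26} and \citet{hanneke:26}.

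For ERM, the classical bound of \citet{vapnik:74} and \citet{blumer:89} is a form of the $\eps$-net theorem \citep{haussler:87}, and is tight for some classes \citep{auer:07}. In terms of the star number $\mathfrak s$ of \citet{hanneke:15}, \citet{hanneke:16b} proved
\begin{equation}\label{eq:star}
d+\Log\Big(\min\Big\{\mathfrak s,\frac1\eps\Big\}\Big)+\Log\frac1\delta
\;\lesssim\;\eps\,\SCE(\eps,\delta,0)\;\lesssim\;
d\,\Log\Big(\min\Big\{\frac{\mathfrak s}{d},\frac1\eps\Big\}\Big)+\Log\frac1\delta .
\end{equation}
The two sides can differ by a factor of order $d$. No bound in terms of $d$ and $\mathfrak s$ can close this gap (see Section~\ref{sec:remarks}).

With noise, \citet{massart:06} showed that ERM is within a logarithmic factor of optimal, and that for sufficiently rich classes no algorithm avoids this factor. The logarithmic term in their lower bound is multiplied by a factor proportional to $\eta$, so a gap remains at small noise rates even for those classes. The closest earlier work is that of \citet{zhivotovskiy:18}. They bound the error of ERM by a fixed point of worst-case empirical local packing numbers. They also give a minimax lower bound in terms of such a fixed point, which is sharp under a regularity condition on the class and for $\eta$ bounded away from zero. Our distribution-free upper bound for ERM is essentially their upper bound, expressed through $\kappa$. The new parts are its tightness for every class, including at $\eta=0$, the counting formula, and the optimal dependence on $\eta$.

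For a fixed distribution, \citet{bshouty:09} showed that an algorithm that knows $P$ needs $O((D+\Log(1/\delta))/\eps)$ noise-free examples. Here $D$ is the doubling dimension, which up to constants is the largest value of $\ln N(P,f,r)$. For an arbitrary ERM they obtained
\begin{equation}\label{eq:bll}
O\left(\frac{1}{\eps}\left(\max\{d,D\}\sqrt{\Log(1/\eps)}+\Log(1/\delta)\right)\right).
\end{equation}
Other distribution-dependent bounds for ERM multiply $d$ by the logarithm of a disagreement coefficient or of a refinement of it \citep{gine:06,hanneke:16b}. We remove the factor $\sqrt{\Log(1/\eps)}$ from \eqref{eq:bll}, use only packings centered at the target, and prove a converse.

\section{Main Results}

We first describe the ideas, and then state and prove the results.

\subsection{Sketch of the Approach}

The upper bound for a fixed distribution reverses the usual use of the overlap method. That method shows that the error regions of two classifiers, fitted to independent samples of size $m$, overlap in measure $O(d/m)$, with an exponential tail. Suppose that ERM often has error about $r$, where $r$ is much larger than $d/m$. Then two independent runs are close to each other only with probability $e^{-\Omega(mr)}$. Their outputs must therefore be spread over $e^{\Omega(mr)}$ well-separated classifiers, so the local packing number is large.

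For the converse, take a large local packing. A sample from $P$ may well rule out all of its members, for instance if their error regions share an atom. We therefore choose a member $g$ at random and delete its error region from $P$. A sample from the new distribution says little about which $g$ was chosen. A second member $g'$, drawn from the posterior, is then far from $g$ and consistent with the sample, so it is a bad ERM. Hiding a region of measure zero is a device from lower bounds for proper learning \citep{daniely:14,bousquet:20}. The resampling step resembles the proof of the spread lemma by \citet{mossel:22}.

The main combinatorial step passes from counting to packing. A family of $2^t$ small sets need not contain many well-separated ones, since its diversity may be divided among many scales. Choosing the best single scale would lose a logarithmic factor. Instead we change the measure. We first discard most of the points, which shrinks the sets by a large constant factor but reduces their number only by a factor $e^{O(d)}$. We then regard the sets as words, and weight each coordinate by the information it carries given the preceding coordinates. Under these weights the whole diversity of the family appears at one scale.

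Finally, under noise, an ERM can disagree with the target on $k$ sample points only if at least half of their labels were flipped. A union bound governed by $\kappa$ limits $k$, and a version of the overlap method that tolerates $k$ mistakes completes the analysis.

\subsection{Formal Details}

For a finite set $U\subseteq\X$, a classifier $f\in\C$ and $k\ge0$, let
\[
\F(U,f,k)=\{U\cap\Delta(g,f)\;:\;g\in\C,\ |U\cap\Delta(g,f)|\le k\}.
\]
This family describes the classifications of $U$ within Hamming distance $k$ of $f$. Counts of this kind are used to construct small $\eps$-nets, under the name shallow-cell complexity \citep{chan:12}.

\begin{definition}
For real $m\ge1$, the \emph{ball dimension} $\kappa(m)$ is the largest integer $t$ such that $|\F(U,f,t)|\ge2^t$ for some $f\in\C$ and some $U\subseteq\X$ with $|U|\le m$.
\end{definition}

The function $\kappa$ is nondecreasing and $\kappa(m)\le m$. For $m\ge d$, a shattered set gives $\kappa(m)\ge d$, and Sauer's lemma gives $\kappa(m)\le d\log_2(em/d)$. Hence $d\le\kappa(d/\eps)\lesssim d\,\Log(1/\eps)$.

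\begin{theorem}\label{thm:erm}
For every $\eta\in[0,1/2)$, and in particular in the realizable case,
\[
\SCE(\eps,\delta,\eta)=\Theta\left(\frac{\kappa(d/\eps)+\Log(1/\delta)}{(1-2\eta)^2\eps}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:opt}
For every $\eta\in[0,1/2)$,
\[
\SC(\eps,\delta,\eta)=\Theta\left(\frac{1}{(1-2\eta)^2\eps}\left(d+\frac{\kappa(d/\eps)}{\Log(1/\eta)}+\Log\frac1\delta\right)\right).
\]
The lower bound holds for random classification noise of known rate. The upper bound is attained by applying any fixed ERM rule to three disjoint thirds of the sample and taking the majority vote.
\end{theorem}

Comparing the two theorems gives the following.

\begin{corollary}
$\SCE(\eps,\delta,0)=\Theta(\SC(\eps,\delta,1/4))$.
\end{corollary}

Theorem~\ref{thm:erm} rests on the next two results. The first concerns a single distribution and a single target. In both of its parts, the sample points are independent.

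\begin{theorem}\label{thm:local}
There is a numerical constant $c_0\ge1$ such that the following hold for every distribution $P$ and every $\target\in\C$.
\begin{enumerate}
\item[(i)] Let $\eps,\delta\in(0,1)$ and $s\ge0$, and suppose
\[
m\ge c_0\left(\sup_{r\ge\eps}\frac{\ln N(P,\target,r)}{r}+\frac{d+s+\Log(1/\delta)}{\eps}\right).
\]
With probability at least $1-\delta$ over $m$ points drawn from $P$, every $h\in\C$ that disagrees with $\target$ on at most $s$ of them has $\er_P(h;\target)\le\eps$.
\item[(ii)] Let $r\in(0,1/2]$ and $m\le(\ln N(P,\target,r)-1)/(2r)$. Then there is $g\in\C$ with $P(\Delta(g,\target))\le r$ for which the distribution $Q=P(\,\cdot\mid g=\target)$ has the following property. With probability at least $1/4$ over $m$ points drawn from $Q$, some $h\in\C$ agrees with $\target$ on all of them and has $\er_Q(h;\target)>r/4$.
\end{enumerate}
\end{theorem}

The second identifies the ball dimension with the largest local entropy.

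\begin{proposition}\label{prop:kappa}
Let $r\in(0,1]$.
\begin{enumerate}
\item[(a)] $\ln N(P,f,r)\lesssim\kappa(d/r)$ for every $P$ and every $f\in\C$.
\item[(b)] $\kappa(Kd/r)\lesssim\kappa(d/r)\,\Log(K)$ for every $K\ge1$.
\item[(c)] If $\kappa(d/r)\ge9000d$, then $\ln N(P,f,r)\ge\kappa(d/r)/4$ for some $f\in\C$ and some finitely supported $P$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:kappa}}

For a family $\F$ of sets, write $\F|_V=\{A\cap V:A\in\F\}$. We use three standard facts.

First, a family of VC dimension at most $d$ on at most $n$ points, where $n\ge d$, has at most $(en/d)^d$ members \citep{sauer:72}. Second, for every family $\F$ of subsets of a finite set $U$, down-shifting produces a family $\F'$ that is closed under taking subsets, has $|\F'|=|\F|$, and satisfies $\big|\F'|_V\big|\le\big|\F|_V\big|$ for all $V\subseteq U$ \citep{alon:83,frankl:83}. Third, a binomial variable $B$ with mean at most $\mu$ satisfies $\E e^B\le e^{2\mu}$, and so
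\begin{equation}\label{eq:bin}
\P(B>2\mu+b)\le e^{-b}.
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\F$ be a nonempty family of subsets of a finite set $U$. Suppose that $\F$ has VC dimension at most $d$ and that its members have size at most $k$. Let $p\in(0,1]$ and $b=d\ln(1/p)+2$. Then there is $V\subseteq U$ with $|V|\le2p|U|+b$ such that $\F|_V$ has at least $e^{-b}|\F|$ members of size at most $2pk+b$.
\end{lemma}

\begin{proof}
Include each point of $U$ in $V$ independently with probability $p$, and let $\F'$ be as above. Each member of $\F'$ is shattered by $\F'$, hence by $\F$, and so has size at most $d$. It is therefore contained in $V$ with probability at least $p^d=e^{2-b}$. This gives $\E\big|\F|_V\big|\ge e^{2-b}|\F|$.

Let $T$ be the number of members of $\F|_V$ of size at most $2pk+b$ if $|V|\le2p|U|+b$, and let $T=0$ otherwise. Then
\[
T\ge\big|\F|_V\big|-|\{A\in\F:|A\cap V|>2pk+b\}|-|\F|\cdot\mathbf 1[\,|V|>2p|U|+b\,].
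\]
By \eqref{eq:bin}, $\E T\ge(e^2-2)e^{-b}|\F|$. Some $V$ therefore has $T\ge e^{-b}|\F|$.
\end{proof}

The next lemma shows that the particular constants in the definition of $\kappa$ do not matter.

\begin{lemma}\label{lem:count}
Let $m\ge d$, $K\ge1$, $t>0$ and $f\in\C$. If $|U|\le Ktm/d$ and $|\F(U,f,Kt)|\ge e^t$, then $t\lesssim\kappa(m)+d\,\Log(K)$.
\end{lemma}

\begin{proof}
We may assume $t\ge d$. Put $p=d/(8Kt)$ and $b=d\ln(1/p)+2$. If $t\le4b$, then $x=t/d$ satisfies $x\le4\ln(8Kx)+8$. Since $4\ln x\le x/2+5$, this gives $x\lesssim\Log(K)$.

Suppose instead that $t>4b$. Sauer's lemma gives
\[
t\le d\ln(eKtm/d^2)\le b+d\ln(m/d)\le b+m,
\]
so $b\le m/3$. Apply Lemma~\ref{lem:thin} to $\F(U,f,Kt)$. It gives a set $V$ with $|V|\le m/4+b\le m$ that carries at least $e^{t-b}\ge e^{3t/4}\ge2^t$ distinct sets $V\cap\Delta(g,f)$ of size at most $d/4+b\le t/2\le\lfloor t\rfloor$. Hence $\kappa(m)\ge\lfloor t\rfloor\ge t/2$.
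\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Put $m=d/r$, so that $\kappa(m)\ge d$.

\medskip\noindent\textbf{(a)} Let $G$ be any finite set satisfying the conditions that define $N(P,f,r)$. Put $t=\ln|G|$, and assume $t\ge1$. Let $U$ consist of $n=\lceil8t/r\rceil\le9t/r$ independent points from $P$. The probability that some two members of $G$ agree on $U$ is at most $e^{2t}e^{-nr/2}\le e^{-2}$. By \eqref{eq:bin}, the probability that some $g\in G$ has $|U\cap\Delta(g,f)|>2nr+t+1$ is at most $e^{-1}$. Since $2nr+t+1\le20t$, some choice of $U$ has $|\F(U,f,20t)|\ge e^t$. Lemma~\ref{lem:count} with $K=20$ gives $t\lesssim\kappa(m)$.

\medskip\noindent\textbf{(b)} Let $U$ and $f$ witness $k=\kappa(Km)\ge d$, and put $t=k\ln2\ge k/2$. Then $|U|\le2Ktm/d$ and $|\F(U,f,2Kt)|\ge e^t$. The claim follows from Lemma~\ref{lem:count} with $2K$ in place of $K$.

\medskip\noindent\textbf{(c)} Let $U$ and $f$ witness $k=\kappa(m)\ge9000d$, and let $\F\subseteq\F(U,f,k)$ have exactly $2^k$ members. We proceed in four steps.

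\emph{Step 1: shrinking the sets.} Apply Lemma~\ref{lem:thin} with $p=10^{-3}$, so that $b\le9d\le pk$. Put $j=\lfloor3pk\rfloor$, and note that $j\ge2pk$. Since $k\le m$, we obtain a set $V$ with $|V|\le3pm$ and a family $\F_1\subseteq\F(V,f,j)$ with $2^ke^{-pk}\le|\F_1|\le2^k$.

\emph{Step 2: turning the sets into words.} This step follows \citet{erdos:68}. Let $\ell=\lceil|V|/j\rceil\le3m/k$. Place the points of $V$ in distinct cells of an array with $j$ rows and $\ell$ columns, uniformly at random. The points of a given $A\in\F_1$ fall in distinct rows with probability
\[
\prod_{u=0}^{|A|-1}\frac{(j-u)\ell}{j\ell-u}\ge\frac{j!}{j^j}\ge e^{-j}.
\]
Fix a placement for which this happens for at least $e^{-j}|\F_1|$ sets, and let $V_i$ be the set of points in row $i$. There are at most $2^j$ possibilities for the set of rows that $A$ meets. So there are $I\subseteq\{1,\dots,j\}$ and $\F_2\subseteq\F_1$, with $|\F_2|\ge(2e)^{-j}|\F_1|$, such that each member of $\F_2$ consists of exactly one point from each $V_i$, $i\in I$. We write these members as words $a=(a_i)_{i\in I}$ with $a_i\in V_i$. The number $H=\ln|\F_2|$ satisfies $0.68k\le H\le k$.

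\emph{Step 3: choosing weights.} Let $A$ be a uniformly random word of $\F_2$, and write $A_{<i}$ for its coordinates before $i$. For $a\in\F_2$ and $i\in I$, set
\[
w_i(a)=\left\lfloor\ln\frac{1}{\P(A_i=a_i\mid A_{<i}=a_{<i})}\right\rfloor .
\]
Without the rounding these numbers would sum to $H$, so $H-j\le\sum_iw_i(a)\le k$. Since $j\le0.003k$, the number of possible vectors $(w_i(a))_{i\in I}$ is at most
\[
\binom{k+j}{j}\le\left(\frac{e(k+j)}{j}\right)^j\le e^{k/40}.
\]
Let $(w_i)_{i\in I}$ be the most common vector, let $\F_3$ be the set of words that have it, and let $W=\sum_iw_i$. Then $\P(A\in\F_3)\ge e^{-k/40}$ and $W\ge2k/3$.

We claim that for every $a\in\F_3$ and $J\subseteq I$,
\begin{equation}\label{eq:spread}
\P(A\in\F_3\text{ and }A_i=a_i\text{ for all }i\in J)\le\exp\Big(-\sum_{i\in J}w_i\Big).
\end{equation}
To see this, let $E_i$ be the event that both $A_i=a_i$ and $\P(A_i=a_i\mid A_{<i})\le e^{-w_i}$. It is determined by the coordinates up to $i$, and $\P(E_i\mid A_{<i})\le e^{-w_i}$. The event in \eqref{eq:spread} implies $E_i$ for every $i\in J$, so \eqref{eq:spread} follows by successive conditioning.

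Call two words \emph{close} if the coordinates on which they agree have total weight at least $W/2$. Summing \eqref{eq:spread} over $J$ shows that the words of $\F_3$ close to a given one have probability at most $2^je^{-W/2}$. Repeatedly select a word of $\F_3$ and remove all words close to it. This produces a family $\F_4$, no two members of which are close, with
\[
\ln|\F_4|\ge W/2-k/40-j\ge0.3k.
\]

\emph{Step 4: the distribution.} Give each point of $V_i$ weight $w_i$ for $i\in I$, and normalize to obtain a distribution $P_0$. The total weight is at most $\ell W$. Hence all members of $\F_4$ have the same measure $r_0\ge1/\ell\ge kr/(3d)\ge r$. The symmetric difference of any two of them has measure greater than $r_0$.

Two distinct words of $\F_4$ differ in some row, and no word contains both of the points they use in that row. One of these two points, $x_0$, therefore lies in at most half of the members of $\F_4$. Let $P$ be the mixture of $P_0$, with weight $r/r_0$, and the point mass at $x_0$. For each member of $\F_4$ that omits $x_0$, choose $g\in\C$ such that $V\cap\Delta(g,f)$ is that member. Under $P$, these classifiers are at distance $r$ from $f$ and more than $r$ from each other. Thus $\ln N(P,f,r)\ge0.3k-\ln2\ge k/4$.
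\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

We use the overlap method in the following form, which is Proposition 2.2 of \citet{rawal:26}.

\begin{lemma}\label{lem:rz}
Let $Q$ be a distribution on a space $\Z$, and let $\R$ be a family of subsets of $\Z$ with VC dimension $d\ge1$. Let $A:\Z^n\to\R$ be such that, for every $S$, no entry of $S$ lies in $A(S)$. For independent $S,S'\sim Q^n$ and every integer $q\ge1$,
\[
\Big(\E\big[Q(A(S)\cap A(S'))^q\big]\Big)^{1/q}\le62400\,\frac{d+q}{n}.
\]
\end{lemma}

We need a version that tolerates mistakes. Put $c_1=1/(8\cdot62400e)$.

\begin{lemma}\label{lem:overlap}
Let $Q$ and $\R$ be as in Lemma~\ref{lem:rz}, with $\emptyset\in\R$. Let $A:\Z^n\to\R$ be such that, for every $S$, at most $s$ entries of $S$ lie in $A(S)$. For independent $S,S'\sim Q^n$ and every $u>0$,
\[
\P\big(Q(A(S)\cap A(S'))\ge u\big)\le\exp(d+2s+1-c_1nu).
\]
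\end{lemma}

\begin{proof}
We may take $s$ to be an integer. We may also assume $u\le1$, $n\ge4$ and $s\le n/2$, since the claim is otherwise trivial. Let $J$ be a uniformly random set of $\ell=\lfloor n/4\rfloor\ge n/8$ indices, independent of $S$. Put $B=A(S)$ if no entry indexed by $J$ lies in $A(S)$, and $B=\emptyset$ otherwise. Given $S$, we have $B=A(S)$ with probability at least $\prod_{i=0}^{s-1}(1-\ell/(n-i))\ge2^{-s}$. Define $B'$ from $S'$ in the same way, independently. Then
\[
\P\big(Q(A(S)\cap A(S'))\ge u\big)\le4^s\,\P\big(Q(B\cap B')\ge u\big).
\]

The set $B$ avoids the subsample $S_J\sim Q^\ell$. It is a function of $S_J$ and of the independent variable $\omega=(J,S_{J^c})$. Lemma~\ref{lem:rz} covers such randomized rules: attach an independent copy of $\omega$ to each sample point, let the sets of $\R$ ignore this coordinate, and use the copy attached to the first point. Apply that lemma and Markov's inequality with $q=\lfloor\ell u/(62400e)\rfloor-d$. This gives
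\[
\P\big(Q(B\cap B')\ge u\big)\le e^{-q}\le\exp(d+1-c_1nu),
\]
which also holds trivially if $q\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{(i)} Let $\Lambda$ denote the supremum in the statement, and let $r_i=(4/3)^i\eps$ for $i\ge1$. Let $\pi_i$ be the probability, over $S\sim P^m$, that some $h\in\C$ disagrees with $\target$ on at most $s$ entries of $S$ and has error in $(3r_i/4,r_i]$. It suffices to show that $\sum_i\pi_i\le\delta$.

Fix $i$ and a local packing $G$ of size $N(P,\target,r_i)\le e^{\Lambda r_i}$. Whenever such an $h$ exists, select one, put $A(S)=\Delta(h,\target)$, and assign to $S$ a member of $G$ within distance $r_i/2$ of $h$. Otherwise put $A(S)=\emptyset$ and assign nothing. By the Cauchy--Schwarz inequality, two independent samples $S,S'$ are assigned the same member of $G$ with probability at least $\pi_i^2/|G|$. In that case their classifiers $h,h'$ are within distance $r_i$, and so
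\[
P(A(S)\cap A(S'))=\frac{P(A(S))+P(A(S'))-P(\Delta(h,h'))}{2}\ge\frac{r_i}{4}.
\]
Lemma~\ref{lem:overlap}, applied to $\R=\{\Delta(g,\target):g\in\C\}$, now gives
\[
\pi_i^2\le\exp(\Lambda r_i+d+2s+1-c_1mr_i/4).
\]
For $c_0$ large enough, the hypothesis implies both $m\ge(8/c_1)(\Lambda+(d+2s+1)/\eps)$ and $m\ge48\ln(2/\delta)/(c_1\eps)$. The first bound gives $\pi_i\le\exp(-c_1mr_i/16)$. Since $r_i\ge i\eps/3$, the second then gives $\pi_i\le(\delta/2)^i$. These numbers sum to at most $\delta$.

\medskip\noindent\textbf{(ii)} Let $G$ be a local packing of size $N=N(P,\target,r)$. For $g\in G$, write $E_g=\Delta(g,\target)$ and $Q_g=P(\,\cdot\mid\X\setminus E_g)$. The density of $Q_g^m$ with respect to $P^m$ is
\[
\varphi_g(S)=\frac{\mathbf 1[\text{no entry of }S\text{ lies in }E_g]}{(1-P(E_g))^m}\le e^{2rm}\le\frac Ne .
\]
Draw $g$ uniformly from $G$ and $S$ from $Q_g^m$. Then draw $g'\in G$ with probability proportional to $\varphi_{g'}(S)$. The joint density of $(g,g',S)$ is
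\[
\frac{\varphi_g(S)\varphi_{g'}(S)}{N\sum_{h\in G}\varphi_h(S)},
\]
taken to be zero where the denominator vanishes. It is symmetric in $g$ and $g'$. Summing it over $g=g'$ and using the bound on $\varphi_g$ shows that $\P(g=g')\le1/e$.

If $g\ne g'$, then one of $E_{g'}\setminus E_g$ and $E_g\setminus E_{g'}$ has $P$-measure greater than $r/4$. By symmetry, the first of these sets does with probability at least $(1-1/e)/2>1/4$. Fix a value of $g$ for which the conditional probability of this event is at least $1/4$. On the event, $Q_g(E_{g'})\ge P(E_{g'}\setminus E_g)>r/4$. Also $\varphi_{g'}(S)>0$, so $g'$ agrees with $\target$ on $S$. Taking $h=g'$ proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:erm} and~\ref{thm:opt}}

Write $\gamma=1-2\eta$. We first bound the number of sample points on which an ERM can disagree with the target.

\begin{lemma}\label{lem:sample}
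There is a numerical constant $c_2$ with the following property. Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and
\[
n\ge\frac{c_2}{\gamma^2\alpha}\left(\frac{\kappa(d/\alpha)}{\Log(1/\eta)}+\Log\frac1\delta\right).
\]
For $n$ independent examples $(X_i,Y_i)$ from an $\eta$-noisy problem, with probability at least $1-\delta$, every empirical risk minimizer $h$ has $h(X_i)\ne\target(X_i)$ for at most $\alpha n$ indices $i$.
\end{lemma}

\begin{proof}
The case $\eta=0$ is immediate, so let $\eta>0$. Condition on $X_1,\dots,X_n$. The labels are then flipped independently, each with probability at most $\eta$. Abbreviate $\kappa=\kappa(d/\alpha)$, and let $I(h)=\{i:h(X_i)\ne\target(X_i)\}$. An empirical risk minimizer $h$ makes no more training mistakes than $\target$, so at least half of the labels indexed by $I(h)$ are flipped.

\emph{Case 1: $\eta\le e^{-7}$.} Fix an integer $k>\alpha n$ that is the size of some set $I(h)$, $h\in\C$, and let $e^t$ be the number of distinct such sets of size $k$. They correspond to distinct members of $\F(U,\target,k)$, where $U=\{X_1,\dots,X_n\}$. If $t\ge k$, then $|U|\le t/\alpha$, and Lemma~\ref{lem:count} with $K=1$ and $m=d/\alpha$ gives $t\lesssim\kappa$. So in all cases $t\le k+c\kappa$ for a numerical constant $c$.

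At least half of $k$ given labels are flipped with probability at most $2^k\eta^{k/2}$. Since $2e\le\eta^{-1/4}$, the conclusion fails with probability at most
\[
\sum_{k>\alpha n}e^{k+c\kappa}\,2^k\eta^{k/2}\le e^{c\kappa}\sum_{k>\alpha n}\eta^{k/4}\le2\exp\left(c\kappa-\frac{\alpha n}{4}\ln\frac1\eta\right).
\]
This is at most $\delta$ for $c_2$ large enough.

\emph{Case 2: $\eta>e^{-7}$.} Here the hypothesis gives $\gamma^2\alpha n\ge(c_2/7)(\kappa+\Log(1/\delta))$. Let $\xi_i$ be the indicator that label $i$ is flipped, minus its conditional mean, and put $Z(h)=\sum_{i\in I(h)}\xi_i$. Every empirical risk minimizer has $Z(h)\ge\gamma|I(h)|/2$.

For $j\ge1$, put $r_j=2^j\alpha$ and $y_j=\gamma^2r_jn/2592$. For $c_2$ large enough, $y_j\ge\max\{1,c_3\kappa\}$, where $c_3$ is the constant of Lemma~\ref{lem:chain} in Appendix~\ref{app}. By that lemma, with probability at least $1-2e^{-y_j}$, every $h\in\C$ with $|I(h)|\le r_jn$ has
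\[
Z(h)\le9\sqrt{2r_jny_j}=\gamma r_jn/4.
\]
On this event, no empirical risk minimizer has $r_jn/2<|I(h)|\le r_jn$. Finally, $\sum_j2e^{-y_j}\le\delta$ for $c_2$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Upper bound.} Let $h_1,h_2,h_3$ be the outputs of the ERM rule on independent samples $S_1,S_2,S_3$ of size $n$, and put $\alpha=c_1\eps/12$. For a sample $S$ on which the rule returns $h$, let $A(S)=\Delta(h,\target)\times\Y$ if $h$ disagrees with $\target$ on at most $\alpha n$ points of $S$, and let $A(S)=\emptyset$ otherwise. Apply Lemma~\ref{lem:overlap} with $s=\alpha n$, taking $Q$ to be the distribution of $(X,Y)$. For $i\ne j$ it gives
\[
\P\big(Q(A(S_i)\cap A(S_j))\ge\eps/3\big)\le\exp(d+1-c_1n\eps/6).
\]
Let $n$ be a sufficiently large numerical multiple of the expression in the theorem. Then the last bound is at most $\delta/6$. Moreover, $\kappa(d/\alpha)\lesssim\kappa(d/\eps)$ by Proposition~\ref{prop:kappa}(b). So, by Lemma~\ref{lem:sample}, for each $i$ we have $A(S_i)=\Delta(h_i,\target)\times\Y$ with probability at least $1-\delta/6$.

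With probability at least $1-\delta$, therefore, all three pairwise intersections of the sets $\Delta(h_i,\target)$ have measure at most $\eps/3$. The majority vote errs only on their union.

\emph{Lower bound.} By \eqref{eq:lower}, only the term involving $\kappa$ needs proof, and only for $\eta>0$. Let $\eps\le1/8$, $r=4\eps$ and $k=\kappa(d/r)$. By Proposition~\ref{prop:kappa}(b), $\kappa(d/\eps)\lesssim k$. If $k<9000d$, then \eqref{eq:lower} suffices. Otherwise Proposition~\ref{prop:kappa}(c) gives $P$, $f$ and a local packing $G$ with $\ln|G|\ge k/4$.

For $g\in\C$, let $D_g$ be the distribution of an example with marginal $P$, target $g$, and random classification noise of rate $\eta$. For $g\in G$,
\[
\mathrm{KL}(D_g\,\|\,D_f)=P(\Delta(g,f))\,\gamma\ln\frac{1-\eta}{\eta}\le4r\gamma^2\,\Log(1/\eta).
\]
Here we used $\ln((1-\eta)/\eta)\le\gamma/\eta\le4\gamma$ when $\eta\ge1/4$, and $\gamma>1/2$ when $\eta<1/4$. The members of $G$ are more than $2\eps$ apart, so a classifier of error at most $\eps$ identifies a target in $G$. If an algorithm succeeds with $m$ examples and $\delta\le1/2$, Fano's inequality gives
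\[
\tfrac12\ln|G|-\ln2\le4mr\gamma^2\,\Log(1/\eta).
\]
Hence $m\gtrsim k/(\gamma^2\eps\,\Log(1/\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
\emph{Upper bound.} By Proposition~\ref{prop:kappa}(a) and the monotonicity of $\kappa$, the supremum in Theorem~\ref{thm:local}(i) is $O(\kappa(d/\eps)/\eps)$ for all $P$ and $\target$. Put $\alpha=\eps/(2c_0)$, and let $m$ be a sufficiently large numerical multiple of the expression in the theorem. By Lemma~\ref{lem:sample} and Proposition~\ref{prop:kappa}(b), with probability at least $1-\delta/2$ every empirical risk minimizer disagrees with $\target$ on at most $s=\alpha m$ sample points. Since $c_0s/\eps=m/2$ and $d\le\kappa(d/\eps)$, Theorem~\ref{thm:local}(i) applies with $\delta/2$ in place of $\delta$. It shows that, with probability at least $1-\delta/2$, all such classifiers have error at most $\eps$.

\emph{Lower bound.} First let $\eta=0$, $\eps\le1/8$ and $\delta<1/4$. Again put $r=4\eps$ and $k=\kappa(d/r)$, so that $\kappa(d/\eps)\lesssim k$. If $k\ge9000d$, then Proposition~\ref{prop:kappa}(c) and Theorem~\ref{thm:local}(ii) give
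\[
\SCE(\eps,\delta,0)>\frac{k/4-1}{8\eps}.
\]
Since $\SCE\ge\SC$, the bound \eqref{eq:lower} covers the case $k<9000d$ and supplies the term $\Log(1/\delta)/\eps$. This proves the lower bound for $\eta=0$.

For $\eta\le1/4$ the claim follows because $\gamma\ge1/2$ and realizable problems are $\eta$-noisy. For $\eta>1/4$ it follows from $\SCE\ge\SC$ and Theorem~\ref{thm:opt}, because $\Log(1/\eta)\le\ln4$.
\end{proof}

\section{Remarks}\label{sec:remarks}

The ball dimension is often easy to compute. For $1\le j\le d$, consider the classifiers that are arbitrary on $d-j$ designated points and positive on at most $j$ points of a further infinite set. This class has VC dimension $d$ and infinite star number. Counting its classifications gives $\kappa(d/\eps)=\Theta(d+j\,\Log(1/\eps))$. As $j$ varies, the sample complexity of ERM therefore covers the whole range between the two sides of \eqref{eq:star}.

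For decision stumps on $\mathbb R^p$, the class is a union of $2p$ chains. A chain has at most $2t+1$ classifications in a Hamming ball of radius $t$, so $\kappa(m)=O(\Log(p))$ for all $m$. This is the order of $d$. Thus every ERM is optimal for stumps at every noise rate.

For linear separators in $\mathbb R^p$ with $p\ge2$, any $\lfloor p/2\rfloor$ points of a finite subset of the moment curve can be separated from the rest. Hence $\kappa(d/\eps)=\Theta(p\,\Log(1/\eps))$, and
\[
\SC(\eps,\delta,\eta)=\Theta\left(\frac{1}{(1-2\eta)^2\eps}\left(p+p\,\frac{\Log(1/\eps)}{\Log(1/\eta)}+\Log\frac1\delta\right)\right).
\]
Since $\kappa(d/\eps)\lesssim d\,\Log(1/\eps)$ always holds, no class of comparable VC dimension is harder. In particular, for every class, noise of rate $\sqrt\eps$ changes the optimal sample complexity by only a constant factor, although this rate is far above the required error.

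The realizable part of the argument never changes the center $f$, so it also applies to each target separately. This gives a tight form of the $\eps$-net theorem for each set system. Let $\R$ be a family of at least three sets, including $\emptyset$, with VC dimension $d$. Let $\kappa_\R(m)$ be the largest $t$ such that $\R$ has $2^t$ distinct traces of size at most $t$ on some set of at most $m$ points. Then the number of independent points needed, under the worst measure, to hit with probability $1-\delta$ every member of $\R$ of measure greater than $\eps$ is
\[
\Theta\left(\frac{\kappa_\R(d/\eps)+\Log(1/\delta)}{\eps}\right).
\]
The only change in the proof is that two direct examples replace \eqref{eq:lower}. For the term $(d-1)/\eps$, spread mass $4\eps$ over all but one point of a largest shattered set and put the rest on the last point. For the term $\Log(1/\delta)/\eps$, put mass $2\eps$ inside a member of $\R\setminus\{\emptyset,\X\}$ and the rest outside it.

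We close with the limits of these results. The change of distribution in Theorem~\ref{thm:local}(ii) cannot be avoided. Let $P$ be uniform on $\{0,\dots,n\}$, and let the nonempty error regions be the pairs $\{0,i\}$. The local packing number at $r=2/(n+1)$ is at least $n$, yet $O(n)$ examples are likely to include the point $0$ and so identify the target. Also, Theorem~\ref{thm:erm} concerns the worst empirical risk minimizer. A well-chosen one can do better, as the support vector machine does for linear separators \citep{bousquet:20}. Finally, our numerical constants are very large, and we have made no attempt to reduce them.

\appendix

\section{A Technical Lemma}\label{app}

The following is a standard chaining argument, with Proposition~\ref{prop:kappa} supplying the entropy estimates.

\begin{lemma}\label{lem:chain}
There is a numerical constant $c_3$ with the following property. Let $P_n$ be the empirical distribution of $x_1,\dots,x_n\in\X$, and let $f\in\C$. Let $\xi_1,\dots,\xi_n$ be independent variables of mean zero, each confined to an interval of length $1$, and put $Z(h)=\sum_{i:\,h(x_i)\ne f(x_i)}\xi_i$. For all $\alpha\in(0,1]$, $r\ge\alpha$ and $y\ge1$, with probability at least $1-2e^{-y}$, every $h\in\C$ with $P_n(\Delta(h,f))\le r$ satisfies
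\[
Z(h)\le9\sqrt{rn\,(c_3\kappa(d/\alpha)+y)}.
\]
\end{lemma}

\begin{proof}
Abbreviate $\kappa=\kappa(d/\alpha)$. By parts (a) and (b) of Proposition~\ref{prop:kappa}, there is a numerical constant $c_3$ such that $\ln N(P_n,g,r2^{-j})\le c_3(j+1)\kappa$ for all $g\in\C$ and $j\ge0$.

Build a tree with root $f$, in which the children of a node $g$ at depth $j$ form a local packing of radius $r2^{-j}$ around $g$. At most $\exp(c_3(j+1)^2\kappa)$ edges join depths $j$ and $j+1$. Along each of them, $Z$ changes by a signed sum of at most $rn2^{-j}$ of the $\xi_i$. By Hoeffding's inequality and a union bound, all of these changes are at most
\[
(j+1)\sqrt{rn2^{-j}(c_3\kappa+y)/2},
\]
except with probability $e^{-(j+1)^2y}$. These probabilities sum to at most $2e^{-y}$.

Each $h$ within distance $r$ of $f$ has a path $f=g_0,g_1,\dots$ in the tree with $P_n(\Delta(h,g_j))\le r2^{-j}$ for all $j$. We have $Z(g_0)=0$, and $Z(g_j)=Z(h)$ once $r2^{-j}<1/n$. Summing along the path proves the lemma, since $\sum_{j\ge0}(j+1)2^{-j/2}/\sqrt2<9$.
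\end{proof}

\end{document}
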